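# The Cost of Nesting Minimax Regret Confidence Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *minimax regret* (MR) confidence region minimizes the largest excess of its expected size over the smallest expected size attainable at the true parameter. MR regions for different confidence levels need not be nested. We determine how much regret nesting can cost. For two levels the worst-case factor is exactly 3/2. For any $k$ levels it is the mean depth of a balanced binary search tree on $k$ keys, up to $O(k^{-1/2})$. If regret $\varepsilon$ is attainable at every level separately, then the contours of a single $p$-value function attain regret
$$\varepsilon\,[\log_2(1/\varepsilon)+\log_2\ln(1/\varepsilon)+O(1)]$$
at all levels at once, and both logarithmic terms are sharp. The upper bounds come from an explicit construction that applies to any dominated model and preserves coverage.

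## 1 Introduction

Confidence regions are often reported at several levels and read as contours of one function. That reading requires the regions to be nested: a value excluded at 95% confidence must also be excluded at 68%. Regions optimized one level at a time carry no such guarantee.

Building on Pratt (1961) and Evans et al. (2005), Schafer and Stark (2007) (hereafter, SS) compute regions of minimax expected size and of minimax regret. They display 68% and 95% regions of both kinds for the power spectrum of the cosmic microwave background. Each region inverts likelihood ratio tests against a least favorable alternative. That alternative can change with the level, and the test statistic changes with it. This paper asks how much must be given up to make the regions nested.

Failures of nesting are well documented. Blaker (2000) and Thulin and Zwanzig (2017) discuss them for short intervals in discrete models. Miles and Chambaz (2021) meet them for minimax tests of mediation. In the other direction, Pfanzagl (1963) showed that the existence of uniformly most powerful tests forces, under regularity conditions, a monotone likelihood ratio, so that one statistic serves all levels. That is the case of zero regret. We know of no earlier bound on the cost of nesting when the regret is positive.

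For other criteria nesting is cheap. Rearranging estimated quantile curves does not increase their $L_p$ error (Chernozhukov et al., 2010). Isotonic projection does not increase regret summed over levels in online conformal prediction (Liu et al., 2026). For maximum expected size, the standard doubling argument (see Chrobak et al., 2008) costs at most a factor of four. One groups the levels by the binary order of magnitude of their minimax size, keeps the highest-confidence region in each group, and takes cumulative unions. This fails for regret, because a union can add a whole region to the size while the regret may be a tiny fraction of that size.

We show that the cost for regret is unbounded but only logarithmic, and we find the sharp constants. The levels are inserted one at a time along a binary search tree. Search trees and dyadic counterexamples are familiar from testing and repairing monotone sequences (Ergün et al., 2000; Saks and Seshadhri, 2010), and we borrow both. What is new is an inequality showing that regrets at most add along a path of the tree, even though coverage must be restored at each step, together with models showing that this loss is unavoidable.

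Section 2 sets notation, and Section 3 gives the construction. Section 4 treats finitely many levels and Section 5 arbitrary sets of levels. Section 6 shows that the logarithm already appears for most stringent tests of one simple hypothesis. Section 7 concludes, and Section 8 contains the longer proofs.

## 2 Preliminaries

A *model* consists of distributions $\{P_\theta:\theta\in\Theta\}$ on a space $\mathcal X$, with jointly measurable densities $f_\theta(x)$ relative to a $\sigma$-finite measure, and measures $\{\nu_\theta\}$ on $\Theta$. As in SS, $\nu_\theta$ measures the size of a region when $\theta$ is true. We choose units so that $\nu_\theta(\Theta)\le1$ for all $\theta$. We write $Pu$ for $\int u\,dP$.

A *rule* is a measurable map $\phi:\Theta\times\mathcal X\to[0,1]$, where $\phi(\eta,x)$ is the probability of excluding $\eta$ on observing $x$. The decision function of SS is $1-\phi$. With $U$ uniform on $[0,1]$ and independent of $X$, the region is
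$$C_\phi=\{\eta:1-\phi(\eta,X)\ge U\}.$$
The rule has *level* $\alpha$ if $P_\eta\phi(\eta,\cdot)\le\alpha$ for all $\eta$, so that coverage is at least $1-\alpha$. Its expected size and its regret are
$$R(\theta,\phi)=\int_\Theta P_\theta[1-\phi(\eta,\cdot)]\,\nu_\theta(d\eta),\qquad
\operatorname{Reg}_\alpha(\theta,\phi)=R(\theta,\phi)-\inf_{\phi'}R(\theta,\phi'),$$
where $\phi'$ ranges over rules of level $\alpha$.

Let $A\subset(0,1)$ be nonempty. A family $\{\psi_\alpha\}_{\alpha\in A}$, with $\psi_\alpha$ of level $\alpha$, is *nested* if $\psi_\alpha\le\psi_{\alpha'}$ whenever $\alpha<\alpha'$. With a common $U$, its regions are nested. For $A=(0,1)$, the quantity $\inf\{\alpha:\eta\notin C_{\psi_\alpha}\}$ is then a valid $p$-value for $\eta$. Conversely, any nested random regions have nested exclusion probabilities.

We compare
$$r(A)=\sup_{\alpha\in A}\ \inf_{\phi\text{ of level }\alpha}\ \sup_\theta\operatorname{Reg}_\alpha(\theta,\phi)
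\quad\text{and}\quad
r^*(A)=\inf_{\{\psi_\alpha\}\text{ nested}}\ \sup_{\alpha\in A}\ \sup_\theta\operatorname{Reg}_\alpha(\theta,\psi_\alpha).$$

### 2.1 Regret as an Integral of Deficits

For a distribution $P$, a test $\phi:\mathcal X\to[0,1]$ with $P\phi\le\alpha$, and a measurable set $S$, define the *deficit*
$$D_\alpha(\phi,S)=\min\{\alpha,P(S)\}-P(\phi1_S)\ \ge 0.$$

**Lemma 1.** *Let $S_y=S_y(\theta,\eta)=\{x:f_\eta(x)>0,\ f_\theta(x)>yf_\eta(x)\}$. If $\phi$ has level $\alpha$ and equals one wherever $f_\eta(x)=0$, then*
$$\operatorname{Reg}_\alpha(\theta,\phi)=\int_\Theta\int_0^\infty D_\alpha(\phi(\eta,\cdot),S_y)\,dy\,\nu_\theta(d\eta),\tag{1}$$
*where the deficit is computed under $P_\eta$. Also, $\int_0^\infty P_\eta(S_y)\,dy\le1$.*

*Proof.* For any test $u$, Fubini's theorem gives
$$P_\theta u=P_\theta(u1_{\{f_\eta=0\}})+\int_0^\infty P_\eta(u1_{S_y})\,dy.$$
Taking $u=1$ gives the last claim. If $P_\eta u\le\alpha$, the first term is at most $P_\theta(f_\eta=0)$ and the integrand is at most $\min\{\alpha,P_\eta(S_y)\}$. The Neyman–Pearson test attains all these bounds at once, and it depends measurably on $\eta$. Subtract and integrate over $\eta$. $\square$

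Resetting a rule to one where $f_\eta(x)=0$ preserves level and nesting and cannot increase regret. From now on every rule is understood to be reset in this way.

## 3 The Search Tree Construction

Fix $P$ and levels $\alpha_-\le\alpha\le\alpha_+$. Suppose tests $\psi_-\le\psi_+$ of levels $\alpha_-$ and $\alpha_+$ have already been chosen, and a test $\phi$ of level $\alpha$ must be fitted between them.

**The Insertion Step:**

1. Set $\chi=(\phi\vee\psi_-)\wedge\psi_+$.
2. If $P\chi>\alpha$, set $\psi=\psi_-+\lambda(\chi-\psi_-)$, with $\lambda\in[0,1]$ chosen so that $P\psi=\alpha$.
3. If $P\chi\le\alpha$, set $\psi=\chi+\lambda(\psi_+-\chi)$, with the least $\lambda\in[0,1]$ for which $P\psi=\min\{\alpha,P\psi_+\}$.

The result has level $\alpha$ and satisfies $\psi_-\le\psi\le\psi_+$.

**Lemma 2.** *For every measurable $S$,*
$$D_\alpha(\psi,S)\le D_\alpha(\phi,S)+\max\{D_{\alpha_-}(\psi_-,S),\,D_{\alpha_+}(\psi_+,S)\}.\tag{2}$$

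*Proof.* Write $s=P(S)$ and $D_\pm=D_{\alpha_\pm}(\psi_\pm,S)$.

Suppose step 2 applies. If $s\le\alpha_-$, then $D_\alpha(\psi,S)=s-P(\psi1_S)\le D_-$. If $s>\alpha_-$, then $P(\psi_-1_{S^c})\le\alpha_--P(\psi_-1_S)=D_-$. Since $\psi\le\phi+\psi_-$,
$$P(\psi1_S)=\alpha-P(\psi1_{S^c})\ge\alpha-P(\phi1_{S^c})-D_-\ge P(\phi1_S)-D_-.$$

Suppose step 3 applies. If $s\le\alpha_+$, then $D_+=P((1-\psi_+)1_S)$. Since $\psi\ge\phi\wedge\psi_+\ge\phi-(1-\psi_+)$, we get $P(\psi1_S)\ge P(\phi1_S)-D_+$. If $s>\alpha_+$, then
$$D_\alpha(\psi,S)=(\alpha-P\psi)+P(\psi1_{S^c})\le(\alpha_+-P\psi_+)+P(\psi_+1_{S^c})=D_+.\qquad\square$$

The maximum in (2) matters. With a sum in its place, the bound would grow exponentially under repeated insertion.

For a binary search tree on $\{1,\dots,k\}$, let $\operatorname{path}(i)$ be the set of keys from the root to $i$, inclusive. The *depth* of $i$ is $|\operatorname{path}(i)|$.

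**Theorem 1.** *Let $\phi_1,\dots,\phi_k$ be rules of levels $\alpha_1<\dots<\alpha_k$. For every binary search tree there are nested rules $\psi_1\le\dots\le\psi_k$ of the same levels such that, for all $i$ and all $\theta$,*
$$\operatorname{Reg}_{\alpha_i}(\theta,\psi_i)\le\sum_{j\in\operatorname{path}(i)}\operatorname{Reg}_{\alpha_j}(\theta,\phi_j).\tag{3}$$
*Given rules $\psi_-\le\psi_+$ of levels $\alpha_-\le\alpha_1$ and $\alpha_+\ge\alpha_k$, the $\psi_i$ can be placed between them if $\operatorname{Reg}_{\alpha_-}(\theta,\psi_-)+\operatorname{Reg}_{\alpha_+}(\theta,\psi_+)$ is added to the right side of (3).*

*Proof.* The first statement is the second with the rules $0$ and $1$ at levels $0$ and $1$, whose deficits vanish.

For each $\eta$, take $P=P_\eta$ and insert the tests $\phi_i(\eta,\cdot)$, parents before children. Each goes between its nearest neighbors among the tests already placed. These neighbors are ancestors of $i$ or boundary tests. By Lemma 2 and induction, the deficit of $\psi_i$ on any $S$ is at most the sum of the deficits of $\phi_j$ over $j\in\operatorname{path}(i)$, plus the larger boundary deficit. The constants $\lambda$ are measurable in $\eta$. Bound the larger boundary deficit by the sum of the two, and integrate using (1). $\square$

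The construction uses neither $\nu_\theta$ nor the least favorable alternatives. For each $\eta$, an insertion needs only three expectations under $P_\eta$.

## 4 Finitely Many Levels

Averaging the rules of Theorem 1 over a random tree preserves level and nesting, and it averages the bounds (3). Define
$$V_k=\min_{\text{random trees}}\ \max_{i\le k}\ \mathbb E|\operatorname{path}(i)|,\qquad
c_k=\frac1k\sum_{l\ge0}(k+1-2^l)_+ .$$
The number $c_k=\log_2k+O(1)$ is the mean depth of a balanced tree. The number $V_k$ is the value of the high–low guessing game, studied by Gilbert (1962) and solved asymptotically by Fokkink and Stassen (2011). For completeness we prove the bound we need.

**Lemma 3.** $V_k\le c_k+7/\sqrt k$.

*Proof.* See Section 8.1. $\square$

Let $\kappa(A)$ be the smallest constant such that $r^*(A)\le\kappa(A)\,r(A)$ in every model.

**Theorem 2.** *For every set $A$ of $k$ levels,*
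$$c_k\le\kappa(A)\le V_k\le c_k+7/\sqrt k .$$
*Moreover, $\kappa(A)=3/2$ if $k=2$, and $\kappa(A)=2$ if $k=4$.*

*Proof.* See Section 8.3. $\square$

The lower bound holds however widely the levels are spaced. In particular, 3/2 is the exact constant for the 68% and 95% regions.

### 4.1 Unequal Regrets

The minimax regret may vary greatly with the level. Each level can still be compared with its own regret, at the same leading cost. Choosing the tree becomes the problem of searching with priced comparisons, and the idea of grouping keys by price is due to Charikar et al. (2002).

**Corollary 1.** *Suppose $\phi_i$ has level $\alpha_i$ and maximum regret at most $\varepsilon_i>0$, for $i=1,\dots,k$. Put $L=\log_2(k+1)$. There is a nested family whose maximum regret at each $\alpha_i$ is at most $(L+9\sqrt L)\,\varepsilon_i$. For $k=2$ the factor can be taken to be 3/2.*

*Proof.* See Section 8.4. $\square$

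## 5 General Sets of Levels

By Theorem 2, no constant factor works for an infinite set of levels. We therefore study
$$\omega_A(\varepsilon)=\sup\{r^*(A):\text{ models with }r(A)\le\varepsilon\}.$$

Two effects limit the number of levels that matter. Levels within a factor $e^\varepsilon$ of each other can share a rule at cost $O(\varepsilon)$. Levels more than a factor $1/\varepsilon$ apart can be nested by a union bound at cost $O(\varepsilon)$. Accordingly, let $N_A(\varepsilon)$ be the largest size of a subset of $A$ in which every two elements $\alpha<\alpha'$ satisfy
$$\varepsilon\le\ln(\alpha'/\alpha)\le\ln(1/\varepsilon).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every nonempty $A\subset(0,1)$ and $0<\varepsilon\le1/2$, with $N=N_A(\varepsilon)$,*
$$\log_2N-3\log_2\log_2(2N)-C\ \le\ \frac{\omega_A(\varepsilon)}{\varepsilon}\ \le\ \log_2N+8.$$
*If $A$ is an interval, the lower bound improves to $\log_2N-C$.*

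*Proof.* See Section 8.5. $\square$

**Corollary 2.** *As $\varepsilon\to0$:*

1. *For all levels, $A=(0,1)$,*
$$\omega_A(\varepsilon)=\varepsilon\,[\log_2(1/\varepsilon)+\log_2\ln(1/\varepsilon)+O(1)].$$
2. *For $A=[\alpha,\alpha']$ with $0<\alpha<\alpha'<1$,*
$$\omega_A(\varepsilon)=\varepsilon\,[\log_2(1/\varepsilon)+O(1)].$$
3. *For the "$j$-sigma" levels $A=\{2\Phi(-j):j=1,2,\dots\}$, where $\Phi$ is the standard normal distribution function,*
$$\omega_A(\varepsilon)\sim\tfrac12\,\varepsilon\log_2\ln(1/\varepsilon).$$

*Proof.* In the first two cases $N$ has order $\varepsilon^{-1}\ln(1/\varepsilon)$ and $\varepsilon^{-1}$. In the third, the $j$th gap between logarithms of levels has order $j$, so $N$ has order $\sqrt{\ln(1/\varepsilon)}$. $\square$

## 6 Example: Most Stringent Tests

Let every $\nu_\theta$ be the unit mass at one parameter value, whose distribution is $P$. Regret is then the shortfall of a test of $P$ from the power envelope, and the MR rule is the most stringent test. By Corollary 2, if tests within $\varepsilon$ of the envelope exist at every level, one $p$-value is within $(1+o(1))\,\varepsilon\log_2(1/\varepsilon)$ of the envelope at every level. The logarithm is needed even here.

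**Theorem 4.** *Let $k=2^L$ with $L\ge1$, let $P$ be uniform on $3k$ points, and put $\varepsilon=1/(3k)$. There are $k$ alternatives of full support for which $r((0,1))\le\varepsilon$ and $r^*((0,1))\ge L\varepsilon/4$.*

*Proof.* Take a complete binary tree with leaves $0,\dots,k-1$. The sample space consists of its $k-1$ internal nodes and $2k+1$ further points. Let $S_i$ contain the first $2i$ further points. Let it also contain the node $v$ if leaf $i$ lies under the left child of $v$, or to the right of all leaves under $v$.

For $i<j$, the set $S_i\setminus S_j$ consists only of the lowest common ancestor of $i$ and $j$. Hence the numbers $\alpha_i=P(S_i)\in(0,1)$ increase strictly. Give alternative $j$ the density $1-\alpha_j+1_{S_j}$ relative to $P$. By (1), the regret of a level-$\alpha$ test at this alternative is
$$(1-\alpha_j)(\alpha-P\phi)+D_\alpha(\phi,S_j).$$

Define $\phi_\alpha$ by linear interpolation through $0,1_{S_0},\dots,1_{S_{k-1}},1$ at the knots $0,\alpha_0,\dots,\alpha_{k-1},1$. Then $P\phi_\alpha=\alpha$. The deficit on $S_j$ is linear between knots and vanishes at $0$ and $1$. At $\alpha_i$ it equals $\min\{P(S_i\setminus S_j),P(S_j\setminus S_i)\}\le\varepsilon$. Thus $r((0,1))\le\varepsilon$.

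Now let $\psi_i$ be nested tests of levels $\alpha_i$. Since $P\psi_i\le P(S_i)$,
$$D_{\alpha_i}(\psi_i,S_i)=P((1-\psi_i)1_{S_i})\ge\tfrac12P|\psi_i-1_{S_i}|.$$
At each node $v$, match the leaves $i$ under the left child with the leaves $j$ under the right child. Each matched pair contributes $1-\psi_i(v)+\psi_j(v)\ge1$ to $\sum_i|\psi_i(v)-1_{S_i}(v)|$. There are $Lk/2$ pairs over all nodes, so $\sum_iD_{\alpha_i}(\psi_i,S_i)\ge Lk\varepsilon/4$. Some term is at least $L\varepsilon/4$. $\square$

## 7 Conclusion

MR regions computed separately can always be replaced by nested regions with valid coverage. For two levels the maximum regret grows by at most one half. For many levels the worst-case factor is essentially the cost of binary search. For all levels together the regret still tends to zero with $\varepsilon$, at the rate in Corollary 2.

The lower bounds come from models built for the purpose, and familiar models may cost much less. For a single null hypothesis we have placed the leading constant only between 1/4 and 1. The results also assume that the expectations in the insertion step are exact; we have not analyzed the error from simulating them.

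## References

Blaker, H. (2000), "Confidence Curves and Improved Exact Confidence Intervals for Discrete Distributions," *Canad. J. Stat.*, 28, 783–798.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., and Sahai, A. (2002), "Query Strategies for Priced Information," *J. Comput. Syst. Sci.*, 64, 785–819.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. (2008), "Incremental Medians via Online Bidding," *Algorithmica*, 50, 455–478.

Ergün, F., Kannan, S., Kumar, R., Rubinfeld, R., and Viswanathan, M. (2000), "Spot-Checkers," *J. Comput. Syst. Sci.*, 60, 717–751.

Evans, S., Hansen, B., and Stark, P. (2005), "Minimax Expected Measure Confidence Sets for Restricted Location Parameters," *Bernoulli*, 11, 571–590.

Fokkink, R. and Stassen, M. (2011), "An Asymptotic Solution of Dresher's Guessing Game," in *Decision and Game Theory for Security*, Springer.

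Gilbert, E. (1962), "Games of Identification or Convergence," *SIAM Rev.*, 4, 16–24.

Gilbert, E. and Moore, E. (1959), "Variable-Length Binary Encodings," *Bell Syst. Tech. J.*, 38, 933–967.

Liu, T., Dobriban, E., and Orabona, F. (2026), "A Black-Box Reduction from Regret to Multi-Level Coverage," arXiv:2611.12059.

Miles, C. and Chambaz, A. (2021), "Optimal Tests of the Composite Null Hypothesis Arising in Mediation Analysis," arXiv:2107.07575.

Pfanzagl, J. (1963), "Überall trennscharfe Tests und monotone Dichtequotienten," *Z. Wahrsch. Verw. Gebiete*, 1, 109–115.

Pratt, J. (1961), "Length of Confidence Intervals," *J. Am. Stat. Assoc.*, 56, 549–567.

Saks, M. and Seshadhri, C. (2010), "Local Monotonicity Reconstruction," *SIAM J. Comput.*, 39, 2897–2926.

Schafer, C. and Stark, P. (2007), "Constructing Confidence Regions of Optimal Expected Size," manuscript; revised version in *J. Am. Stat. Assoc.* (2009), 104, 1080–1089.

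Thulin, M. and Zwanzig, S. (2017), "Exact Confidence Intervals and Hypothesis Tests for Parameters of Discrete Distributions," *Bernoulli*, 23, 479–502.

## 8 Supplemental Material: Proofs

### 8.1 Proof of Lemma 3

For $2^d\le x<2^{d+1}$, put $H(x)=d+1-2^{d+1}/x$. This function is continuous, has $0\le H'(x)\le2/x$ between powers of two, and satisfies $H(2x)=H(x)+1$. Summing the series that defines $c_k$ gives $c_k\ge H(k)$.

Choose $q=2^z\in(\sqrt k/2,\sqrt k]$. Put $n=\lceil k/q\rceil+1$ and write $n=2^d+t$ with $0\le t<2^d$. The multiples of $q$ cut $\{1,\dots,nq-1\}$ into $n$ blocks of $q-1$ keys. Give each block a perfect tree.

Arrange the multiples of $q$ above the blocks as follows. Choose a uniformly random cyclic arc of $2t+1\le n$ blocks. The arc consists of at most two intervals of odd total length, so it contains $t$ disjoint pairs of adjacent blocks. Join each pair under the key that separates it, and put a perfect tree above the resulting $2^d$ units. The expected number of multiples of $q$ above a given block is at most
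$$d+(2t+1)/n=H(n)+1+1/n.$$
The same bound holds for the expected depth of a multiple of $q$, since that key lies above its adjacent blocks.

Identify key $i\le k$ with $i+J$, where $J$ is independent and uniform on $\{0,\dots,q-1\}$. Discarding the unused keys, which lie at the two ends, increases no depth. The depth of $i+J$ within its block, counted as zero for a multiple of $q$, has mean $z-1+1/q$. Since $k\le nq\le k+2q$,
$$V_k\le H(nq)+\frac1n+\frac1q\le H(k)+\frac{5q}k+\frac1q\le c_k+\frac7{\sqrt k}.\qquad\square$$

### 8.2 Tiled Models

The lower bounds in Theorems 2 and 3 use one construction.

A *tile* is a quadruple $T=(a,c,b,m)$ with $0\le a<c<b\le1$ and $0<m\le b-a$. It determines the sets
$$B=(a,a+m],\qquad S^+=(0,a+m],\qquad S^-=(0,b]\setminus B.$$
A *layer* is a finite set of tiles whose intervals $(a,b]$ are disjoint. A *mark* is a tile together with a sign. The mark $(T,+)$ is *charged* at the levels in $[c,b)$, and the mark $(T,-)$ is charged at the levels in $(a,c)$.

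Fix $\varepsilon>0$ and finitely many layers $g$, with weights $\nu_g>0$ of sum at most one. The sample space has one copy of $(0,1]$ for each layer, and one extra point. There are two kinds of parameter:

- Each layer $g$ is a parameter, and $P_g$ is uniform on copy $g$.
- Each of finitely many *alternatives* $\theta$ is given by a set of marks, at most one from each layer. A mark $(T,\sigma)$ from layer $g$ gives $P_\theta$ the density $\varepsilon(\nu_gm)^{-1}1_{S^\sigma}$ on copy $g$. The remaining mass goes to the extra point.

An alternative is a probability distribution provided
$$\sum_{\text{marks of }\theta}\frac{\varepsilon b}{\nu_gm}\le1.\tag{4}$$
For every $\theta$, the measure $\nu_\theta$ gives mass $\nu_g$ to $g$ and no mass to the alternatives. By (1), the regret at an alternative is
$$\operatorname{Reg}_\alpha(\theta,\phi)=\sum_{\text{marks of }\theta}\frac\varepsilon m\,D_\alpha(\phi(g,\cdot),S^\sigma).\tag{5}$$
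The regret at $g$ is zero whenever $P_g\phi(g,\cdot)=\alpha$.

**Lemma 4.**

*(a) If each alternative has at most one mark charged at $\alpha$, some rule of level $\alpha$ has maximum regret at most $\varepsilon$.*

*(b) Let $T$ be a tile with $a+m\le\alpha\le\alpha'\le b-m$. If $\psi\le\psi'$ are tests on $(0,1]$ of levels $\alpha$ and $\alpha'$, then*
$$D_\alpha(\psi,S^+)+D_{\alpha'}(\psi',S^-)\ge m.$$

*Proof.* (a) For each layer, choose a rejection set $E$ of length $\alpha$. If $\alpha\in[c,b)$ for a tile of the layer, take the first $\alpha$ units of length in the order $(0,a]$, $(a+m,b]$, $B$. Otherwise take $E=(0,\alpha]$. In either case
$$D_\alpha(1_E,S)=\min\{|E\setminus S|,|S\setminus E|\}.$$

Consider any tile of the layer. Because the tiles are disjoint, $\alpha\le a$ implies $E\subset(0,a]$, and $\alpha\ge b$ implies $E\supset(0,b]$. Both deficits vanish in these cases. If $a<\alpha<c$, then $E$ and $S^+$ are nested, and $E\setminus S^-\subset B$. If $c\le\alpha<b$, then $E$ and $S^-$ are nested, and $S^+\setminus E\subset B$. So a charged mark has deficit at most $m$, and every other mark has deficit zero. Apply (5).

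(b) Since $|S^+|\le\alpha$, the first deficit is $\int_{S^+}(1-\psi)\ge m-\int_B\psi$. Since $|S^-|\ge\alpha'$, the second is $\alpha'-\int_{S^-}\psi'\ge\int_B\psi'$. Add the two. $\square$

### 8.3 Proof of Theorem 2

For the upper bound, apply Theorem 1 to rules whose maximum regret exceeds $r(A)$ by an arbitrarily small amount, and average over an optimal random tree. Mixing the two trees on two keys equally gives $V_2\le3/2=c_2$. Mixing the trees with depths $(2,1,3,2)$ and $(2,3,1,2)$ equally gives $V_4\le2=c_4$.

For the lower bound, let $A=\{\alpha_1<\dots<\alpha_k\}$. Take $m>0$ smaller than all gaps in the sequence $0,\alpha_1,\dots,\alpha_k,1$. There are $2k$ alternatives $\theta_i^\pm$. Each tile below forms its own layer, and the layers have equal weights.

1. For each $i$, take the two tiles $(\alpha_i-m,\,c,\,\alpha_i+m,\,m)$ with $c=\alpha_i$ and $c=\alpha_i+m/2$. The alternative $\theta_i^\sigma$ marks both with the sign $\sigma$.
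2. For each $l\ge1$ and each pair $i<j\le k$ with $j-i+1=2^l$, take the tile $(\alpha_i-m,\,\alpha_{i+2^{l-1}},\,\alpha_j+m,\,m)$. Both of $\theta_i^\pm$ mark it $+$, and both of $\theta_j^\pm$ mark it $-$.

Choose $\varepsilon$ small enough that (4) holds.

Consider the marks of $\theta_i^\sigma$ and the levels in $A$. One of its two marks of the first kind is charged at $\alpha_i$ only, and the other at no level in $A$. Its $+$ mark of scale $l$ is charged at $\alpha_u$ only if $2^{l-1}\le u-i<2^l$. Its $-$ mark of scale $l$ is charged at $\alpha_u$ only if $2^{l-1}\le i-u<2^l$. These ranges are disjoint, so $r(A)\le\varepsilon$ by Lemma 4(a).

For a nested family $\{\psi_i\}$, add the regrets $\operatorname{Reg}_{\alpha_i}(\theta_i^\sigma,\psi_i)$ over all $i$ and $\sigma$, and group the terms of (5) by tile. By Lemma 4(b), a tile of the first kind contributes at least $\varepsilon$, and a tile of the second kind at least $2\varepsilon$. The total is at least
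$$2k\varepsilon+2\varepsilon\sum_{l\ge1}(k+1-2^l)_+=2kc_k\varepsilon.$$
One of the $2k$ regrets is therefore at least $c_k\varepsilon$. $\square$

*Remark.* The lower bound persists for finite models with common support and a size measure that gives every parameter positive mass. The densities above are step functions, so the sample space can be taken finite. Now mix each distribution, and the size measure, with a uniform distribution of weight $\delta$. A rule of level $\alpha$ in either model has level $\alpha+\delta$ in the other. Multiplying by $\alpha_1/(\alpha_1+\delta)$ restores all levels in $A$ and preserves nesting. Hence $r(A)$ and $r^*(A)$ change by $O(\delta/\alpha_1)$.

### 8.4 Proof of Corollary 1

For $k=2$, make key 1 the root with probability $\varepsilon_2^2/(\varepsilon_1^2+\varepsilon_2^2)$. By (3), the factor at both levels is at most $1+\varepsilon_1\varepsilon_2/(\varepsilon_1^2+\varepsilon_2^2)\le3/2$.

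For general $k$ we use the following theorem of Gilbert and Moore (1959). For positive weights $w_0,\dots,w_p$ of sum one, there is an ordered binary tree with $p+1$ leaves in which leaf $j$ has at most $\log_2(1/w_j)+2$ internal nodes above it.

Put $\beta=1+1/\sqrt L$, and give key $j$ the class $\lfloor\log_\beta\varepsilon_j\rfloor$. In an interval $I$ of keys, those of the lowest class cut $I$ into gaps $J$, some possibly empty. Give gap $J$ the weight $(|J|+1)/(|I|+1)$. Use the lowest-class keys as the internal nodes of the Gilbert–Moore tree, and recurse in each gap.

The path to $i$ passes through intervals $I_1\supset\dots\supset I_z$ whose lowest classes increase strictly, ending with the class of $i$. Put $I_{z+1}=\emptyset$. Stage $u$ contributes at most $\log_2[(|I_u|+1)/(|I_{u+1}|+1)]+2$ keys $j$, each with $\varepsilon_j\le\beta^{1+u-z}\varepsilon_i$. Therefore
$$\sum_{j\in\operatorname{path}(i)}\varepsilon_j\le\beta\varepsilon_i\Big(L+\frac{2\beta}{\beta-1}\Big)\le(L+9\sqrt L)\,\varepsilon_i.$$
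Apply (3). $\square$

### 8.5 Proof of Theorem 3

#### 8.5.1 The Upper Bound

Suppose $r(A)\le\varepsilon$, and fix $\varepsilon'>\varepsilon$. Choose one representative of $A$ from each cell $[e^{-(j+1)\varepsilon},e^{-j\varepsilon})$, $j\ge0$, that meets $A$. For each representative $\alpha$, choose a rule $\phi_\alpha$ of level $\alpha$ and maximum regret at most $\varepsilon'$.

Let $a_1$ be the largest representative. Let $a_{j+1}$ be the largest representative not exceeding $\varepsilon a_j$, as long as one exists. Set
$$\psi_{a_j}=(1-\varepsilon)\sup_{i\ge j}\phi_{a_i}.$$
These rules are nested, and $\psi_{a_j}$ has level $(1-\varepsilon)\sum_{i\ge j}a_i\le a_j$. Its deficit on $S$ exceeds that of $\phi_{a_j}$ by at most $\varepsilon P_\eta(S)$. By Lemma 1 and $\nu_\theta(\Theta)\le1$, its regret is at most $\varepsilon'+\varepsilon$.

The representatives in $(a_{j+1},a_j]$ lie in $(\varepsilon a_j,a_j]$. Taking every second one gives a set of the kind counted by $N$. So at most $2N-1$ representatives lie strictly between $a_{j+1}$ and $a_j$. Insert them between $\psi_{a_{j+1}}$ and $\psi_{a_j}$ by Theorem 1, using a tree of depth at most $\log_2N+2$. If $a_j$ is the last of its sequence, use the zero rule as the lower boundary. Every representative now has a rule with regret at most
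$$(\log_2N+2)\,\varepsilon'+2(\varepsilon'+\varepsilon).$$

For $\alpha\in A$ with representative $\bar\alpha$, use the rule $e^{-\varepsilon}\psi_{\bar\alpha}$. This rule has level $\alpha$, and the resulting family is nested. Since $\min\{\bar\alpha,s\}\ge e^{-\varepsilon}\min\{\alpha,s\}$,
$$D_\alpha(e^{-\varepsilon}\psi_{\bar\alpha},S)\le D_{\bar\alpha}(\psi_{\bar\alpha},S)+2\varepsilon P_\eta(S).$$
This adds at most $2\varepsilon$ to the regret. Letting $\varepsilon'\downarrow\varepsilon$ gives $r^*(A)\le(\log_2N+8)\,\varepsilon$.

#### 8.5.2 A Multiscale Tiling

Now $\varepsilon$ is prescribed, so (4) is a real constraint. We meet it by letting many alternatives share each long tile, which permits a larger $m$.

For $l\ge1$ put $t_l=\lceil2^l/l^2\rceil$ and $h_l=2h_{l-1}+2t_l$, with $h_0=0$. Then
$$2t_l\le h_l\le2^{l+1}\sum_{j\ge1}(j^{-2}+2^{-j})\le6\cdot2^l.$$

Take levels $\alpha_0<\dots<\alpha_{n-1}$ in $A$. For each multiple $s\ge0$ of $t_l$ with $s+2h_l<n$, define a tile of *scale* $l$ by
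$$a=\alpha_s,\qquad c=\alpha_{s+h_l},\qquad b=\alpha_{s+2h_l},\qquad
m=\min\{\alpha_{s+t_l}-a,\ b-\alpha_{s+2h_l-t_l}\}.$$
Call the tile *light* if $\varepsilon b/m\le1/(100\,l^6)$. Let $n_l$ be the number of light tiles of scale $l$.

**Lemma 5.** $\displaystyle\omega_A(\varepsilon)\ge\frac\varepsilon n\sum_lt_ln_l$.

*Proof.* Keep only the light tiles. Sort those of scale $l$ into $12l^2$ layers according to $s/t_l$ modulo $12l^2$. Tiles in one layer are disjoint, because $12l^2t_l\ge2h_l$. Give each of these layers the weight $1/(24l^4)$. The weights sum to at most $\pi^2/12<1$.

There are $n$ alternatives $\theta_0,\dots,\theta_{n-1}$. The alternative $\theta_i$ marks a tile

- with $+$ if $s+t_l\le i<s+2t_l$;
- with $-$ if $s+2h_l-2t_l<i\le s+2h_l-t_l$.

It has at most one mark of each sign at each scale. The tiles it marks are distinct and all contain $\alpha_i$, so they lie in distinct layers. The sum in (4) is at most $\sum_l48/(100\,l^2)<1$.

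A $+$ mark of $\theta_i$ at scale $l$ is charged between the levels with indices $s+h_l$ and $s+2h_l$. Both indices lie in $(i+2h_{l-1},\,i+2h_l)$. A $-$ mark is charged between the indices $s$ and $s+h_l$, and both lie in $(i-2h_l,\,i-2h_{l-1})$. These ranges are disjoint, so $r(A)\le\varepsilon$ by Lemma 4(a).

For each tile, match the $t_l$ indices $i$ that mark it $+$ with the $t_l$ indices $i'$ that mark it $-$. Each pair satisfies $a+m\le\alpha_i\le\alpha_{i'}\le b-m$. By (5) and Lemma 4(b), every nested family has
$$\sum_{i=0}^{n-1}\operatorname{Reg}_{\alpha_i}(\theta_i,\psi_{\alpha_i})\ge\varepsilon\sum_lt_ln_l .\qquad\square$$

We need two counting facts. A run of $u$ consecutive indices contains at least
$$(u-2h_l-t_l)/t_l\ \ge\ (u-15\cdot2^l)/t_l\tag{6}$$
tiles of scale $l$. Also, summing over the $l$ with $2^l\le u/15$, for which the subtracted terms total at most two,
$$\sum_{l\ge1}\big(1-15\cdot2^l/u\big)_+\ \ge\ \log_2u-7.\tag{7}$$

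Since $t_l\ge2^l/l^2$, we can fix an absolute integer $K\ge3$ so large that, for all $l\ge1$,
$$\max\left\{\frac{(12K2^l)^{1/4}}{Kt_l},\ \frac1{\sqrt{Kt_l}}\right\}\le\frac1{100\,l^6}.\tag{8}$$
Note that $(12K2^l)^{1/4}\ge e$.

#### 8.5.3 The Lower Bound for Intervals

Let $w$ be the smaller of $\ln(1/\varepsilon)$ and the length of $\{\ln\alpha:\alpha\in A\}$. Then $N\le w/\varepsilon+1$. Put $n=\lfloor w/(4K\varepsilon)\rfloor$. If $n=0$, then $N\le4K+1$ and the bound is trivial for large $C$. Otherwise $N\le9Kn$, and $A$ contains levels $\alpha_i=\alpha_0e^{K\varepsilon i}$, $0\le i<n$.

A tile of scale $l$ has $m\ge aK\varepsilon t_l$ and $b=ae^x$, where $x=2h_lK\varepsilon\le\frac14\ln(1/\varepsilon)$. If $x>1$, then $1/\varepsilon<12K2^l$, and so $e^x\le(12K2^l)^{1/4}$. The last inequality also holds if $x\le1$.

Thus $\varepsilon b/m\le e^x/(Kt_l)$, and every tile is light by (8). Lemma 5, (6) and (7) give
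$$\omega_A(\varepsilon)/\varepsilon\ge\log_2n-7\ge\log_2N-C.$$

#### 8.5.4 The Lower Bound for General Sets

Put $\Lambda=\log_2(2N)$. Start with $N$ levels as in the definition of $N_A(\varepsilon)$, and thin them on the logarithmic scale in four steps.

1. Keep at least a quarter of them, lying in a window of length $\frac14\ln(1/\varepsilon)$.
2. Keep every $K$th one, starting with the first. The gaps are now at least $K\varepsilon$.
3. Cut the line into cells of length $\sqrt\varepsilon$. Keep the even cells or the odd cells, whichever hold more levels.
4. For some power of two $q$, the cells holding between $q$ and $2q-1$ levels hold at least a fraction $1/\Lambda$ of the remaining levels. Keep exactly $q$ levels from each such cell.

This leaves $n\ge N/(16K\Lambda)$ levels, in $n/q$ cells. Every tile built on them has $m\ge aK\varepsilon t_l$ and $b\le\varepsilon^{-1/4}a$.

*Short tiles.* A tile inside one cell has $b\le ea$, so it is light by (8). Apply (6) in each cell and then (7). The scales with $2^l\le q/15$ contribute at least $\log_2q-7$ to $n^{-1}\sum_lt_ln_l$.

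*Long tiles.* Suppose $q\Lambda^2\le2^l\le n/15$. Then $l\le\Lambda$, so $t_l\ge q$. Any $t_l+1$ consecutive levels therefore meet two retained cells, and so span a gap of at least $\sqrt\varepsilon$. Hence
$$m\ge a\max\{\sqrt\varepsilon,\,K\varepsilon t_l\}\ge a\,\varepsilon^{3/4}\sqrt{Kt_l}.$$
This gives $\varepsilon b/m\le1/\sqrt{Kt_l}$, so every tile of this scale is light by (8). By (6), each such scale contributes at least $1-15\cdot2^l/n$. There are at least $\log_2(n/(15q\Lambda^2))-1$ such scales, so together they contribute at least $\log_2(n/q)-2\log_2\Lambda-7$.

The two sets of scales are disjoint. By Lemma 5,
$$\omega_A(\varepsilon)/\varepsilon\ \ge\ \log_2n-2\log_2\Lambda-14\ \ge\ \log_2N-3\log_2\Lambda-C.$$
This completes the proof of Theorem 3. $\square$
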